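# Quasi Maximum Likelihood Blind Deconvolution of Images with Large Restoration Kernels: Exact Error and the Cramér–Rao Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi maximum likelihood blind deconvolution of an $n$-pixel image with a $K$-tap restoration kernel, in the whole range $K\to\infty$, $K/n\to0$. The model is periodic and noiseless, and the source is i.i.d., non-Gaussian and of finite variance. The inverse of the blur fits the kernel support, and the modulus of its spectrum lies between known positive bounds. We show that training the nonlinearity makes the estimator globally stable, and we determine the exact asymptotic error of local minimizers for smooth, locally stable nonlinearities. If the inverse blur also has a dominant central tap, a trained estimator has interference-to-signal ratio at most $(\mathcal L/(\mathcal L^2-1)+\eta)K/n$ with probability tending to one. Here $\mathcal L\in(1,\infty]$ is the Fisher information of the source, and $\eta>0$ is arbitrary, provided the training dictionary is large enough for that source and $\eta$. For regular source densities we prove that the constant is minimax.

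## 1 Introduction

*Blind deconvolution* (BD) seeks to recover an image from a blurred copy when the blur is unknown. The *quasi maximum likelihood* (quasi ML) method estimates a restoration kernel from a likelihood in which the source density is replaced by a convenient surrogate.

The classical analysis fixes the number of taps $K$ and lets the number of pixels $n$ grow. In imaging, however, $K$ easily exceeds $\sqrt n$. An estimation error of the natural size $\sqrt{K/n}$ can then have a Fourier transform of size $K/\sqrt n$, so the usual quadratic expansion of the likelihood is no longer uniform. We obtain exact error asymptotics despite this.

### 1.1 Problem formulation

Images and kernels are real arrays on a periodic $M_X\times N_X$ grid with $n$ pixels. We denote a pixel by a single index, and write $\langle\cdot\rangle$ for the average over pixels or over DFT frequencies. For an image, $\|Y\|_n^2=\langle|Y|^2\rangle$. For kernels, $(a,b)$ and $\|a\|$ are Euclidean, $\|a\|_\infty$ is the largest tap modulus, and $\|\hat a\|_\infty$ is called the *gain*. We write $\delta_j$ for a unit impulse, $\delta=\delta_0$, and $(\mathcal Ja)_k=a_{-k}$.

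The observation is $X=W*S$. Restoration kernels are supported on $\Omega=[-M,M]\times[-N,N]$, where $M_X>12M$, $N_X>12N$ and $K=|\Omega|$. Throughout we assume:

**(A1)** The $S_m$ are i.i.d. and non-Gaussian, with mean zero and variance one.

**(A2)** $H^\star=W^{-1}$ is supported on $\Omega$, and $B^{-1}\le|\hat W|\le B$ for a known $B>1$.

Where stated, we fix the shift and sign ambiguity by assuming:

**(A3)** $H^\star_0\ge|H^\star_k|+B^{-1}$ for all $k\ne0$.

Under (A2), every blur with $\hat W>0$ satisfies (A3), since then $H^\star_0\pm H^\star_k=\langle\hat H^\star(1\pm\cos k\cdot\xi)\rangle$.

The quality of a kernel $H$ is measured through $g=H*W$ by the *interference-to-signal ratio*
$$\mathrm{ISR}=1/\mathrm{SIR}=\|g\|^2/\|g\|_\infty^2-1 .$$
All limits are taken along an arbitrary sequence of problems with
$$K\to\infty,\qquad \kappa:=\sqrt{K/n}\to0 .$$
The source law and $B$ are fixed, while $W$ may vary freely. The results are therefore uniform in $W$. "With high probability" means with probability tending to one.

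The Fisher information $\mathcal L$ equals $\int p'^2/p$ if the source has an absolutely continuous density $p$, and is infinite otherwise. Under (A1), $\mathcal L>1$.

### 1.2 Previous work

Our starting point is the report of Bronstein, Bronstein, Zibulevsky and Zeevi [5]. For a fixed kernel size, their Proposition 4 gives conditions under which the true kernel is a *local* minimizer of the limiting objective. A second-order expansion then gives, in our normalization,
$$\mathrm{ISR}\approx\frac{K-1}{n}\cdot\frac{\beta(\gamma^2+1)-2\gamma}{(\gamma^2-1)^2},\tag{1}$$
with $\beta,\gamma$ as in Section 2.1. For the true likelihood, the last factor is the Cramér–Rao value $\mathcal L/(\mathcal L^2-1)$ of [17]. They also find super-efficiency for sources with an atom at zero, by letting a smoothing parameter vanish after $n\to\infty$.

Global identification by non-Gaussianity goes back to [2, 6]. Likelihood asymptotics and minimax bounds at fixed order appear in [4, 9], and semiparametric efficiency and super-efficiency in [18]. No single nonlinearity is stable for all sources [14].

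Among high-dimensional results, Sun and Donoho [16] obtain accurate deconvolution from order $K\log K$ samples, for Bernoulli–Gaussian sources and a sufficiently good initial filter. For instantaneous mixtures in dimension $d$, Auddy and Yuan [1] find the minimax order $\sqrt{d/n}$, assuming nonzero kurtosis and more than eight moments. Recent Wasserstein contrasts [12, 13] identify instantaneous mixtures of arbitrary non-Gaussian sources of finite variance, and [12] gives a limiting variance in fixed dimension. We know of no earlier result giving the exact error or the minimax constant for BD throughout $K=o(n)$.

Two ingredients of our estimator are borrowed. The first stage uses a Fourier distance to the Gaussian of the kind introduced in [8], together with its standard subadditivity. Characteristic-function contrasts also appear in [7]. The second stage fits the score function by least squares, following Pham and Garat [15].

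Section 2 defines the estimator and states the uniform expansion on which the analysis rests. Section 3 proves global stability. Section 4 gives the exact error, the efficiency theorem and the matching lower bound.

## 2 Quasi maximum likelihood blind deconvolution

We subtract from $X$ its sample mean, and keep the name $X$. With $Z=S-\langle S\rangle$, the output is $Y=H*X=g*Z$. The objective and its domain are
$$L_\varphi(H)=\langle\varphi(Y)\rangle-\langle\log|\hat H|\rangle,$$
$$\mathcal H=\{H:\ \operatorname{supp}H\subset\Omega,\ \|\hat H\|_\infty\le2B,\ \|Y\|_n=1\}.$$
Put $\sigma=\|Z\|_n$ and $H^\circ=H^\star/\sigma$. Since $\sigma\to1$ in probability, $H^\circ\in\mathcal H$ with high probability.

### 2.1 The choice of $\varphi(\cdot)$

Call $\varphi$ *regular* if $\varphi''$ is bounded and uniformly continuous. The smoothed absolute values of [5] are regular. Adding a quadratic polynomial to $\varphi$ changes $L_\varphi$ on $\mathcal H$ only by a constant. We therefore define the effective score
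$$\psi(x)=\varphi'(x)-\mathbb E\varphi'(S_0)+\big(1-\mathbb E\,S_0\varphi'(S_0)\big)x,$$
for which $\mathbb E\psi(S_0)=0$ and $\mathbb E\,S_0\psi(S_0)=1$. Set
$$\gamma=\mathbb E\psi'(S_0),\qquad\beta=\mathbb E\psi(S_0)^2\ge1,\qquad q(\varphi)=2\gamma-\beta .$$

The first stage uses the family
$$\varphi_{t,\theta}(x)=\frac{x^2}2-\frac{\cos(tx-\theta)-e^{-t^2/2}\cos\theta}{2(t^2+t^3)},\qquad t>0,\ \theta\in\mathbb R .$$
These functions are convex, with $\frac12\le\varphi''_{t,\theta}\le\frac32$. Minimizing over $t$ and $\theta$ gives
$$L_0(H)=\tfrac12-\tfrac12D(Y)-\langle\log|\hat H|\rangle,$$
where
$$D(Y)=\sup_{t>0}\frac{|\Delta_Y(t)|}{t^2+t^3},\qquad\Delta_Y(t)=\langle e^{itY}\rangle-e^{-t^2/2}.$$
On centered images of unit norm, $D\le1$ and $D$ is 1-Lipschitz, because the derivative of $e^{itx}-itx$ has modulus at most $t^2|x|$. Hence $L_0$ attains its minimum whenever $\mathcal H$ is nonempty.

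For the second stage, fix a dictionary $\varphi_1,\varphi_2,\dots$ whose derivatives form a dense subset of $C_c^1(\mathbb R)$ in the norm $\|f\|_\infty+\|f'\|_\infty$. It does not depend on the source.

### 2.2 The trained estimator

**Trained quasi ML estimator with dictionary size $d$**

1. Take a global minimizer of $L_0$ over $\mathcal H$.
2. Shift it and choose its sign so that its largest tap is positive and at the origin. Call the result $H^{(1)}$.
3. Choose $\varphi$ among $\varphi_1,\dots,\varphi_d$ to maximize $q(\varphi)$, with all expectations replaced by averages over the pixels of $H^{(1)}*X$.
4. Return a minimizer of $L_\varphi$ over $\{H\in\mathcal H:\|H-H^{(1)}\|\le\sqrt\kappa\}$.

If a feasible set is empty, return $\delta$.

### 2.3 Uniform expansion of the objective

Let $\mathcal U=\{A*W:\operatorname{supp}A\subset3\Omega\}$. This space contains $\delta$ and has dimension at most $9K$. By Cauchy–Schwarz,
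$$\|\hat a\|_\infty\le3B^2\sqrt K\,\|a\|\qquad(a\in\mathcal U).\tag{2}$$
Put $\mathcal A(h)=\{a\in\mathcal U:\|a\|\le1,\ \|\hat a\|_\infty\le h\}$.

Let $\chi(t)=\mathbb Ee^{itS_0}$, and define
$$D_S=\sup_{t>0}\frac{|\chi(t)-e^{-t^2/2}|}{t^2+t^3},\qquad\omega(s)=\sup_{0<t\le s}\frac{|\chi(t)-e^{-t^2/2}|}{t^2}.$$
By (A1), $D_S>0$ and $\omega(s)\to0$ as $s\to0$. For numbers in the unit disc, $|\prod x_k-\prod y_k|\le\sum|x_k-y_k|$. Hence, for $t>0$,
$$\big|\mathbb Ee^{it(a*S)_0}-e^{-t^2\|a\|^2/2}\big|\le t^2\|a\|^2\min\big\{D_S(1+t\|a\|_\infty),\ \omega(t\|a\|_\infty)\big\}.\tag{3}$$

**Proposition 1** *Fix $T\ge1$. The following hold uniformly over $a\in\mathcal A(T/\kappa)$ and $|t|\le T$, with $u=a*Z$.*

*(i) $\|u\|_n^2=\|a\|^2+o_P(1)$.*

*(ii) For each bounded measurable $p$, $\langle p(S)e^{itu}\rangle=\mathbb E\,p(S_0)e^{it(a*S)_0}+o_P(1)$.*

*(iii) For each $s\in(0,1]$, the function $\zeta_s(x)=x^2-2(1-\cos sx)/s^2$ satisfies $\langle\zeta_s(u)\rangle\le s^2/4+2\omega(s)+o_P(1)$.*

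**Proof:** See Appendix A.2.

Note that $\zeta_s\ge0$, and $\zeta_s(x)\ge x^2/2$ for $|x|\ge3/s$. So (iii) says that $u^2$ is uniformly integrable over the pixels.

**Proposition 2** *Let $f$ be regular, possibly complex. Fix $T\ge1$, and let $r\to0$. Uniformly over $|c|\le T$ and over $a\in\mathcal U$ with $a_0=0$, $\|\hat a\|_\infty\le T$ and $\|a\|\le r$,*
$$\langle f(cZ+a*Z)\rangle=\langle f(cZ)\rangle+\Theta_c(a)+\tfrac12\|a\|^2\,\mathbb Ef''(cS_0)+o_P(\|a\|^2+\kappa^2).$$
*Here $\Theta_c(a)=\langle(f'(cS)-\mathbb Ef'(cS_0))\,(a*S)\rangle=O_P(\kappa\|a\|)$. If also $|c-1|\le r$, then $\Theta_c(a)=\Theta_1(a)+o_P(\kappa\|a\|)$.*

**Proof:** See Appendix A.3.

The proposition applies to random $a$ with $\|a\|=o_P(1)$, since some deterministic $r\to0$ then bounds $\|a\|$ with high probability.

## 3 Global stability

**Proposition 3** *Assume (A1) and (A2). Uniformly over all global minimizers $H$ of $L_0$ on $\mathcal H$,*
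$$\min_{j,\pm}\|\pm\delta_j*H-H^\circ\|=O_P(\kappa).$$

**Proof:** Let $Y^\circ=Z/\sigma$. From $L_0(H)\le L_0(H^\circ)$ and Jensen's inequality,
$$D(Y^\circ)-D(Y)\le2\langle\log|\sigma\hat g|\rangle\le\log(\sigma^2\|g\|^2).\tag{4}$$

*Localization.* Proposition 1 applies to $g/(2B^2)$ and gives $\|g\|=1+o_P(1)$. The law of large numbers gives $D(Y^\circ)\ge D_S-o_P(1)$. By (4), also $D(Y)\ge D_S-o_P(1)$.

The ratio $|\Delta_Y(t)|/(t^2+t^3)$ is at most $2/t^3$. Since $\langle Y\rangle=0$ and $\langle Y^2\rangle=1$, it is also at most $\langle\min(Y^2,t|Y|^3)\rangle+t^2/8$. By Proposition 1(iii), there is a fixed $\tau>0$ such that, with high probability, the ratio is at most $D_S/2$ outside $[\tau,1/\tau]$. On this interval, Proposition 1(ii) and (3) bound it by
$$D_S\,\frac{1+t\|g\|_\infty}{1+t}+o_P(1).$$
Hence $\|g\|_\infty\ge1-o_P(1)$, and $g$ is within $o_P(1)$ of some $\pm\delta_j$.

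If $j\notin2\Omega$, then $H$ and $\delta_j*H^\star$ have disjoint supports, which forces $\|g\mp\delta_j\|\ge B^{-2}$. So $j\in2\Omega$ with high probability. Shifts and sign changes preserve (4). We may therefore assume that $g=c\delta+a$, with $a\in\mathcal U$, $a_0=0$, $c=1+o_P(1)$ and $\rho:=\|a\|=o_P(1)$.

*Rate.* Write $R$ for any term of the form $O_P(\kappa\rho+\kappa^2)+o_P(\rho^2)$, and let $x=c\sigma$. Proposition 2 for the square function gives
$$x^2=1-\rho^2+R,\qquad\sigma^2\|g\|^2=1+R .$$
Apply it next to $f(y)=e^{iy}$, with $(tc,ta)$ in place of $(c,a)$. Since $\langle e^{itcZ}\rangle=\chi(tc)+o_P(1)$, we obtain, uniformly on $[\tau,1/\tau]$,
$$\langle e^{itY}\rangle=\langle e^{itxY^\circ}\rangle(1-t^2\rho^2/2)+R .$$
Also $e^{-t^2/2}=e^{-t^2x^2/2}(1-t^2\rho^2/2)+R$. Subtracting gives $|\Delta_Y(t)|\le|\Delta_{Y^\circ}(tx)|+R$, so
$$D(Y)\le\max(x^2,x^3)D(Y^\circ)+R\le(1-\rho^2)D(Y^\circ)+R .$$
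Together with (4), this yields $\rho^2D(Y^\circ)\le R$. Thus $\rho=O_P(\kappa)$ and $c-1/\sigma=O_P(\kappa^2)$. ∎

## 4 Asymptotic performance analysis

### 4.1 Exact restoration error

Let
$$\mathcal U_0=\{A*W:\operatorname{supp}A\subset\Omega,\ (A*W)_0=0\}.$$
Let $\mu_1,\dots,\mu_{K-1}\in[-1,1]$ be the eigenvalues of the quadratic form $(b,\mathcal Jb)$ on $\mathcal U_0$, with orthonormal eigenvectors $e_i$.

**Proposition 4** *Assume (A1) and (A2). Let $\varphi$ be regular with $\gamma>1$, and let $r/\kappa\to\infty$. Suppose that $\tilde H\in\mathcal H$ satisfies $\|\tilde H-H^\circ\|=o_P(1)$. Suppose also that, with high probability, $L_\varphi(\tilde H)\le L_\varphi(H)$ for all $H\in\mathcal H$ with $\|H-H^\circ\|\le r$. Then*
$$\frac nK\,\mathrm{ISR}(\tilde H)=\frac1K\sum_{i=1}^{K-1}\frac{\beta+\mu_i}{(\gamma+\mu_i)^2}+o_P(1).\tag{5}$$

In particular, (5) holds for the minimizer over a ball about $H^\circ$ whose radius tends to zero more slowly than $\kappa$.

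If $H^\star$ is a fixed finite kernel and $M,N\to\infty$, then $\mathcal U_0$ contains $\delta_k$ and $\delta_{-k}$ for all but $o(K)$ indices $k\in\Omega$. Asymptotically half of the $\mu_i$ then equal $1$ and half equal $-1$, and (5) becomes (1). For general blurs, (1) needs correction. For example, if $H^\star$ is an impulse at a corner of $\Omega$, all $\mu_i$ vanish and the limit is $\beta/\gamma^2$.

**Proof:** We may assume $\varphi'=\psi$. Put $\Theta(b)=\langle\psi(S)\,(b*S)\rangle$ for $b\in\mathcal U_0$.

*Step 1: expansion.* For $H\in\mathcal H$ within $o_P(1)$ of $H^\circ$, write $g=c(\delta+a)$ with $a\in\mathcal U_0$. With high probability $a$ has bounded gain and $\mathrm{ISR}=\|a\|^2$.

Proposition 2 for the square function gives $c-1/\sigma=O_P(\|a\|^2+\kappa^2)$. The derivative of $s\mapsto\langle\varphi(sZ)\rangle-\log s$ is $o_P(1)$ between $c$ and $1/\sigma$, because $\mathbb E\,S_0\psi(S_0)=1$. Proposition 2 for $\varphi$ now gives
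$$L_\varphi(H)-L_\varphi(H^\circ)=\Theta(a)+\tfrac\gamma2\|a\|^2-\langle\log|1+\hat a|\rangle+o_P(\|a\|^2+\kappa^2).\tag{6}$$
We have $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ and $\langle\hat a\rangle=0$. Since $\gamma>1$, comparison with $H^\circ$ shows that the error $\tilde a$ of $\tilde H$ satisfies $\|\tilde a\|=O_P(\kappa)$.

*Step 2: the linearized solution.* Define
$$w=-\frac1\kappa\sum_i\frac{\Theta(e_i)}{\gamma+\mu_i}\,e_i .$$
Then $(\gamma w+\mathcal Jw,b)=-\Theta(b)/\kappa$ for $b\in\mathcal U_0$. By independence,
$$\mathbb E\,\Theta(b)\Theta(b')=\big(\beta(b,b')+(b,\mathcal Jb')\big)/n .$$
So the coordinates of $w$ are uncorrelated with variances $O(1/K)$, and $\mathbb E\|w\|^2$ is the main term of (5).

Truncate $\psi(S)$ and $S$ at accuracy $\eta$, as in Appendix A.1, and call the bounded parts $P'$ and $S'$. By (2), $\hat w(\xi)=\Theta(b_\xi)/\kappa$ for a deterministic complex kernel with $\|b_\xi\|=O(\sqrt K)$. By Lemma 1(a), $\hat w(\xi)$ is the sum of a term with bounded fourth moment and a term with second moment $O(\eta^2)$. As $\eta$ is arbitrary, uniformly along the sequence,
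$$\mathbb E\big\langle|\hat w|^2\,1\{|\hat w|>\Lambda\}\big\rangle\to0\qquad(\Lambda\to\infty).\tag{7}$$

Let $\Theta'$ and $w'$ be formed from $P'$ and $S'$. Lemma 1(a) gives $\mathbb E\|w-w'\|^2=O(\eta^2)$. The norm $\|w'\|$ is the maximum of $\Theta'(b)/\kappa$ over a deterministic set of $b\in\mathcal U_0$ with $\|b\|\le1/(\gamma-1)$. Changing $S_j$ changes $n\Theta'(b)$ by at most
$$C_\eta\big(|(b*S')_j|+|(\mathcal Jb*P')_j|\big).$$
Apply the one-sided Efron–Stein inequality [3, Theorem 3.1] at the maximizing $b$. With (2) and Lemma 1(c), it gives
$$\operatorname{var}\|w'\|\le C_\eta'(1+\kappa\sqrt K)/K\to0 .$$
Hence $\|w\|^2=\mathbb E\|w\|^2+o_P(1)$. It remains to show that $\|\tilde a/\kappa-w\|=o_P(1)$.

*Step 3: a lower bound at each frequency.* We cannot expand the logarithm in (6), since $\hat a$ need not be uniformly small. For complex $y,z$, put
$$Q(y,z)=\gamma\operatorname{Re}(\bar yz)+\operatorname{Re}(yz),$$
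$$\nu(z)=\tfrac\gamma2|z|^2+\kappa^{-2}\big(\kappa\operatorname{Re}z-\log|1+\kappa z|\big),$$
$$F(y,z)=\nu(z)-Q(y,z)+\tfrac12Q(y,y).$$
For $a=\kappa b$ with $\|b\|=O_P(1)$, equation (6) reads
$$\kappa^{-2}\big(L_\varphi(H)-L_\varphi(H^\circ)\big)=\langle F(\hat w,\hat b)\rangle-\tfrac12\langle Q(\hat w,\hat w)\rangle+o_P(1).\tag{8}$$

Let $c_0=(\gamma-1)/8$. Since $\nu(z)\ge4c_0|z|^2$, there is a constant $C$ such that
$$F(y,z)\ge c_0|z-y|^2+c_0|z|^2-C|y|^2 .$$
On bounded sets, $F(y,z)=\frac12Q(z-y,z-y)+o(1)$. Fix $\Lambda$, and use the first bound for large $z$ and the second for the remaining $z$. This gives $F(y,z)\ge c_0|z-y|^2-o(1)$ for all $z$ and all $|y|\le\Lambda$. For $|y|>\Lambda$, use the first bound and (7). Letting $\Lambda\to\infty$, we find, uniformly in $b$,
$$\langle F(\hat w,\hat b)\rangle\ge c_0\|b-w\|^2-o_P(1).\tag{9}$$

*Step 4: a competitor of small gain.* Let $\epsilon=\kappa^{1/3}$ and $A=w*H^\star$. Then $A$ is supported on $\Omega$, and $\mathbb EA_k^2=O(1/K)$. Obtain $A^c$ from $A$ by deleting the frequencies where $|\hat w|>1/\epsilon$. Its gain is at most $B/\epsilon$, and $\|A^c-A\|=o_P(1)$ by (7).

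We restore the support with a de la Vallée Poussin window. In the first coordinate, let $l=\lfloor\epsilon M\rfloor+1$. Convolve the indicators of intervals of $l$ and $2M+2-l$ points, divide by $l$, and center the result on $[-M,M]$. By Cauchy–Schwarz, its transform has mean modulus at most $\sqrt{3/\epsilon}$. Let $v$ be the product of this window and its analogue in the second coordinate.

Then $0\le v\le1$, $v$ is supported on $\Omega$, and $v=1$ on all but at most $2\epsilon K$ points of $\Omega$. The tapwise product $A'=vA^c$ therefore satisfies
$$\|A'-A\|=o_P(1),\qquad\|\hat A'\|_\infty\le3B/\epsilon^2=o(1/\kappa).$$
Put $b'=A'*W-(A'*W)_0\,\delta\in\mathcal U_0$. Then $\|b'-w\|=o_P(1)$ and $\kappa\|\hat b'\|_\infty\to0$. For this kernel the logarithm can be expanded, giving $\langle F(\hat w,\hat b')\rangle=o_P(1)$.

Rescale $(\delta+\kappa b')*H^\star$ to have unit output norm. By Proposition 1(i), the result is within $O_P(\kappa)$ of $H^\circ$, and it lies in $\mathcal H$ with high probability. Comparing it with $\tilde H$ in (8), and using (9), gives $\|\tilde a/\kappa-w\|=o_P(1)$. ∎

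### 4.2 Efficiency and super-efficiency

Put $V=\mathcal L/(\mathcal L^2-1)$, with $V=0$ when $\mathcal L=\infty$. The following is our main result.

**Proposition 5** *Assume (A1)–(A3). For every $\eta>0$ there is $d_0$, depending only on $\eta$, the source law and the dictionary, such that for each fixed $d\ge d_0$ the trained estimator satisfies*
$$\mathbb P\Big\{\mathrm{ISR}\le(V+\eta)\frac Kn\Big\}\to1 .$$

**Proof:** *The eigenvalues satisfy $\sum\mu_i=o(K)$.* By symmetry, assume $M\ge N$, so that $M\to\infty$. Let $\Pi$ be the orthogonal projection onto $\mathcal U_0\oplus\mathbb R\delta$. Then $\operatorname{tr}\Pi\mathcal J=1+\sum\mu_i$.

Let $\mathcal S$ be the unit shift in the first coordinate. The range of $\Pi$ and its image under $\mathcal S^j$ share a subspace of codimension at most $j(2N+1)$. Since $\mathcal{JS}=\mathcal S^{-1}\mathcal J$, for each fixed $j\ge0$,
$$\operatorname{tr}\Pi\mathcal J=\operatorname{tr}(\mathcal S^j\Pi\mathcal S^{-j}\mathcal J)+o(K)=\operatorname{tr}(\Pi\mathcal S^{-2j}\mathcal J)+o(K).$$
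Average over $0\le j<l$. The average of the $\mathcal S^{-2j}$ is convolution with a kernel $k$ of norm $l^{-1/2}$. For an orthonormal basis $b_i$ of the range of $\Pi$, (2) gives $\sum_i|\hat b_i(\xi)|^2\le9B^4K$. So the averaged trace has modulus at most
$$\sqrt K\,\Big(\sum_i\|\mathcal Jk*b_i\|^2\Big)^{1/2}\le3B^2K/\sqrt l .$$
Since $l$ is arbitrary, the claim follows.

*A bound independent of the blur.* Suppose $q=q(\varphi)>1$. Then $\gamma=(q+\beta)/2>1$, and for $|\mu|\le1$,
$$\frac{\beta+\mu}{(\gamma+\mu)^2}\le\frac1{q+\mu}\le\frac{q-\mu}{q^2-1}.$$
The right side of (5) is therefore at most $q/(q^2-1)+o_P(1)$.

*Training.* The variational formula for Fisher information [11, Section 4.4] states that
$$\mathcal L=\sup_{f\in C_c^1}\big(2\mathbb Ef'(S_0)-\mathbb Ef(S_0)^2\big),$$
including the case $\mathcal L=\infty$. Among functions that differ from $\varphi'$ by an affine function, $\psi$ maximizes this expression. Hence $q_d=\max_{i\le d}q(\varphi_i)$ increases to a limit of at least $\mathcal L$. Choose $d_0$ so that $q_{d_0}>1$ and $q_{d_0}/(q_{d_0}^2-1)<V+\eta$.

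By Proposition 3 and (A3), Step 2 of the estimator selects the correct shift and sign with high probability. Thus $\|H^{(1)}-H^\circ\|=O_P(\kappa)$, and Proposition 1(i) gives $\|H^{(1)}*X-S\|_n=o_P(1)$. The $d$ empirical values of $q$ therefore converge, and the selected function has $q(\varphi)=q_d$ with high probability.

With high probability, the feasible set of Step 4 contains every $H\in\mathcal H$ within $\sqrt\kappa/2$ of $H^\circ$, and lies within $2\sqrt\kappa$ of $H^\circ$. Apply Proposition 4 to each of the finitely many $\varphi_i$, $i\le d$, with $q(\varphi_i)=q_d$. ∎

When $\mathcal L=\infty$, the normalized error tends to zero if we let $d\to\infty$ after $n\to\infty$. This is super-efficiency in the same iterated sense as in [5]. It covers sources with an atom anywhere, uniform sources, and generalized Laplacian sources with exponent at most $1/2$.

### 4.3 Cramér–Rao lower bound

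The constant $V$ cannot be improved, even by biased estimators that know the source density.

**Proposition 6** *Assume (A1), and let the source have a $C^1$ density $p$ with $\int(1+s^2)p'(s)^2/p(s)\,ds<\infty$. Then*
$$\lim_{R\to\infty}\ \liminf\ \inf_{\tilde H}\ \sup_W\ \mathbb E\min\Big\{R,\ \frac nK\,\mathrm{ISR}(\tilde H)\Big\}=V .$$
*The infimum is over all estimators based on $W*S$, and the supremum is over blurs satisfying (A2) and (A3). The same holds with $\limsup$ in place of $\liminf$.*

**Proof:** The upper bound is Proposition 5. For the lower bound, we put a prior on $H^\star=\delta+A$, with $A$ supported on $\Omega\setminus\{0\}$.

*The prior.* Let $\ell_j(A)$ be the real and imaginary parts of $\hat A$ on the grid of Lemma 2, omitting those that vanish identically. There are at most $72K$ of these functionals, each of norm at most $\sqrt K$. Fix $\Lambda$, and put $y_j=\ell_j/(\Lambda\kappa)$. Take the prior density proportional to $\prod_j\cos^2y_j$ on the polytope $\{|y_j|\le\pi/2\text{ for all }j\}$. There $\|A\|\le\|\hat A\|_\infty\le5\Lambda\kappa$, so (A2) and (A3) eventually hold.

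Marginals of log-concave functions are log-concave, by Prékopa's theorem. So the density of $y_j$ is $\cos^2y$ times an even function that is nonincreasing in $|y|$. Chebyshev's integral inequality then gives $\mathbb E\sec^2y_j\le2$. Integrating by parts, the trace of the Fisher information of the prior is
$$\sum_j\frac{2\|\ell_j\|^2}{\Lambda^2\kappa^2}\,\mathbb E\sec^2y_j\le\frac{288Kn}{\Lambda^2}.$$

*The information in the data.* Let $\psi=-p'/p$. The score in a unit direction $b$ is
$$nb'_0-\sum_m\psi(S_m)(b'*S)_m,\qquad b'=b*W .$$
On the support of the prior, $\|b'-b\|=o(1)$ uniformly. The score therefore has mean zero and variance $n(\mathcal L+(b,\mathcal Jb)+o(1))$.

The van Trees inequality [10] bounds the Bayes mean square error in direction $b$ below by $1/(I_b+I_b')$. Here $I_b$ is the average information in the data and $I'_b$ is the information in the prior. Sum this over an orthonormal basis of $(K-1)/2$ even and $(K-1)/2$ odd kernels. Using $1/(x+y)\ge1/x-y/x^2$, every estimator $\tilde A$ satisfies
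$$\mathbb E\|\tilde A-A\|^2\ge\kappa^2\Big(V-\frac{288}{\Lambda^2(\mathcal L-1)^2}-o(1)\Big).\tag{10}$$

*From $\tilde H$ to $\tilde A$.* Move the largest tap of $\tilde H$ to the origin, scale it to one, subtract $\delta$, and project onto the polytope. Call the result $\tilde A$. Always $\|\tilde A-A\|\le10\Lambda\kappa$.

If $\mathrm{ISR}\le1/4$, then up to shift and scale $\tilde H=\delta+A+a+a*A$, with $a_0=0$ and $\|a\|^2=\mathrm{ISR}$. Since $\|a*A\|=o(\|a\|)$, the largest tap is the central one, and $\|\tilde A-A\|\le(1+o(1))\|a\|$. In all cases, therefore,
$$\|\tilde A-A\|^2\le(1+o(1))\min\{100\Lambda^2\kappa^2,\ \mathrm{ISR}\}.$$
Insert this in (10) and let $\Lambda\to\infty$. ∎

## 5 Conclusion

Under (A1) and (A2), training the nonlinearity turns the local stability of [5] into global stability for every non-Gaussian source of finite variance. The error of a stable local minimizer is given by (5) throughout the range $K\to\infty$, $K=o(n)$. With (A3), a sufficiently large dictionary brings the trained estimator within any prescribed margin of the Cramér–Rao constant, which is minimax for regular densities.

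The results are statistical: we give no efficient algorithm for the global minimization in the first stage. Sensor noise, non-periodic boundaries, removal of the gain bound, and a data-driven dictionary size are not treated.

## A Proofs and derivations

### A.1 Sample correlations and sampling of spectra

Let $P_m$ and $Q_m$ be fixed centered functions of $S_m$, possibly complex, with variances $\sigma_P^2$ and $\sigma_Q^2$. Put
$$\Theta(b)=\frac1n\sum_{m\ne m'}b_{m-m'}P_mQ_{m'} .$$
To *truncate $P$ at accuracy $\eta$* is to write $P=P'+P''$, where $P'$ is the centered version of $P\,1\{|P|\le\Lambda\}$ and $\Lambda$ is so large that $\sigma_{P''}\le\eta$. Then $P'$ is bounded and $\sigma_{P'}\le\sigma_P$.

**Lemma 1** *With $C$ depending only on $B$:*

*(a) $\mathbb E|\Theta(b)|^2\le2\sigma_P^2\sigma_Q^2\|b\|^2/n$. If $|P|,|Q|\le\Lambda$, then $\mathbb E|\Theta(b)|^4\le C\Lambda^8\|b\|^4/n^2$.*

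*(b) $\mathbb E\sup\{|\Theta(b)|^2:b\in\mathcal U,\ \|b\|\le1\}\le18\sigma_P^2\sigma_Q^2\kappa^2$.*

*(c) For real $P$, the expectation of*
$$\sup_{a\in\mathcal A(h)}\big|\,\|a*P\|_n^2-\|a\|^2\|P\|_n^2\,\big|$$
*is at most $C\sigma_P^2h\kappa$. If $|P|\le\Lambda$, it is also at most $C\Lambda^2\sqrt h\,\kappa$.*

**Proof:** (a) Two terms of $\Theta(b)$ are uncorrelated unless they involve the same unordered pair of pixels. This gives the first bound.

For the second, $\Theta(b)$ is four times the average, over all pixel sets $I$, of the sum restricted to $m\in I$, $m'\notin I$. For fixed $I$, the $P$'s and $Q$'s involved are independent. Apply the fourth-moment bound for sums of independent bounded centered variables, first to the $P$'s and then to the $Q$'s. Jensen's inequality handles the average over $I$.

(b) Sum (a) over an orthonormal basis of $\mathcal U$.

(c) Take $Q=P$ and $a=A*W$. The difference equals $\Theta(\mathcal Ja*a)$. Let $E_\xi(k)=e^{ik\cdot\xi}1_{6\Omega}(k)$. Fourier inversion of $\mathcal JA*A$ gives
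$$\Theta(\mathcal Ja*a)=\big\langle|\hat A(\xi)|^2\,\Theta(E_\xi*\mathcal JW*W)\big\rangle .$$
The kernels on the right do not depend on $a$ and have norm at most $6B^2\sqrt K$. The function $|\hat A|^2$ has mean at most $B^2$ and maximum at most $B^2h^2$. Its $L^2$ norm is thus at most $B^2h$, and its $L^{4/3}$ norm is at most $B^2\sqrt h$. Both claims follow from Hölder's inequality and (a). ∎

We also use a classical sampling fact.

**Lemma 2** *Let $A$ be supported on $3\Omega$, and regard $\hat A$ as a trigonometric polynomial. On the uniform grid of $(12M+2)\times(12N+2)\le36K$ frequencies, the mean of $|\hat A|^2$ is $\|A\|^2$, and the maximum of $|\hat A|$ is at least $\frac12\|\hat A\|_\infty$.*

**Proof:** The first claim is Parseval's identity. By M. Riesz's lemma, a real trigonometric polynomial $f$ of degree $k$ with $f(x_0)=\|f\|_\infty$ satisfies $f(x)\ge f(x_0)\cos k(x-x_0)$ for $k|x-x_0|\le\pi$. Apply this in each variable to the real part of a suitable unimodular multiple of $\hat A$. Each application loses at most a factor $\sqrt2$. ∎

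### A.2 Proof of Proposition 1

Write $\mathcal A=\mathcal A(T/\kappa)$. By (2), $a*Z$ and $a*S$ differ by a constant of size $O_P(\kappa)$. Truncate $S$ at accuracy $\eta<1/2$. By Lemma 1(c),
$$\mathbb E\sup_{\mathcal A}\|a*S''\|_n=O(\eta),\qquad\mathbb E\sup_{\mathcal A}\|a*S'\|_n=O(1),\tag{11}$$
with constants depending only on $B$ and $T$. The second bound of Lemma 1(c) gives $\|a*S'\|_n^2=\|a\|^2\sigma_{S'}^2+o_P(1)$. Letting $\eta\to0$ proves (i).

For (ii), assume $|p|\le1$. By (i), both sides are Lipschitz in $t$ with constant $O_P(1)$, so we may fix $t$. The set $\mathcal A$ is the unit ball of a norm on $\mathcal U$, and has an $\eta$-net $\mathcal N$ in that norm with at most $(3/\eta)^{9K}$ points. By (11), it suffices to treat $a\in\mathcal N$, with $S'$ in place of $Z$, up to an error $O(\eta)$.

*Concentration.* We use [3, Theorem 6.7]. Let $G$ be a function of independent variables, and let $G_j$ be its infimum over the $j$th variable. If $\sum_j(G-G_j)^2\le v_0$, then $\mathbb P(G>\mathbb EG+x)\le e^{-x^2/(2v_0)}$.

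Fix a real image $v$, and a kernel $b$ with $\|b\|\le1$ and gain at most $h$, where $h\ge1$. Put
$$z=p(S)e^{it(b*S'+v)},\qquad E_p(b)=\mathbb E\,p(S_0)e^{it(b*S')_0}.$$
By Taylor's formula, changing $S_j$ changes $\sum_mz_m$ by at most $C_\eta(1+|(\mathcal Jb*z)_j|)$. The squares of these bounds sum to at most $4C_\eta^2nh^2$.

Similarly, write $\|b*S'\|_n=\langle y\,(b*S')\rangle$ with $\|y\|_n=1$. Changing $S_j$ lowers this norm by at most $C_\eta|(\mathcal Jb*y)_j|/n$. So there is $c>0$, independent of $b$, $v$ and $h$, such that each of the inequalities
$$|\langle z\rangle-E_p(b)\langle e^{itv}\rangle|\le\eta,\qquad\|b*S'\|_n\le\|b\|+\eta\tag{12}$$
fails with probability at most $4e^{-cn/h^2}$.

At $h=T/\kappa$ this probability is only $4e^{-cK/T^2}$, which is too large for a union bound over $\mathcal N$. We therefore separate the spectral peaks of $a$.

*Two small nets.* Given a constant $h\ge1$, choose a constant $h'\ge2h$ so large that:

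1. The images with $\|v\|_n\le2$ and at most $n/h'^2$ nonzero Fourier coefficients have an $\eta$-net of size at most $e^{cn/(2h^2)}$.
2. The set $\mathcal A$ has an $\eta h'$-net in the gain norm, contained in $\mathcal A$, of size at most $e^{cK/(2T^2)}$.

For the first, choose the frequency set and then a net in its span. The logarithm of the total count is $O(nh'^{-2}\log(h'/\eta))$.

For the second, write $a=A*W$. On the grid of Lemma 2, round the real and imaginary parts of $\hat A$ toward zero to multiples of $s=\eta h'/(6B)$. This produces an integer vector of length at most $72K$ and $\ell_1$ norm at most $36KB^2/s^2$. The number of such vectors is at most $e^{\epsilon(s)K}$, where $\epsilon(s)\to0$ as $s\to\infty$. Two kernels $a$ with the same vector differ in gain norm by at most $6Bs=\eta h'$.

*Decomposition.* Let $h_1=1$ and $h_{i+1}=2h_i'$. The intervals $(h_i,2h_i']$ are disjoint. So each $a\in\mathcal N$ has an index $i\le\lceil\eta^{-2}\rceil$ with
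$$\big\langle|\hat a|^2\,1\{h_i<|\hat a|\le2h'_i\}\big\rangle\le\eta^2 .$$
Let $a'$ approximate $a$ in the second net for $h_i'$. Write $a=a^\flat+a^\sharp+a^{\rm r}$, where
$$\hat a^\flat=\hat a\,1\{|\hat a|\le h_i\},\qquad\hat a^\sharp=\hat a'\,1\{|\hat a'|>h_i'\}.$$
Where $|\hat a'|>h_i'$, we have $\hat a^\flat=0$ and $|\hat a^{\rm r}|\le\eta h_i'\le\eta|\hat a'|$. Elsewhere, $\hat a^{\rm r}=\hat a\,1\{h_i<|\hat a|\le2h_i'\}$. Thus $\|a^{\rm r}\|\le\sqrt2\eta$, and $a^{\rm r}$ has gain at most $2h_i'$.

Three union bounds now show that (12) holds with high probability in all of the following cases:

- For every $a^\sharp$, with $p=1$ and $v=0$. There are $O(e^{cK/(2T^2)})$ such kernels.
- For every $a^{\rm r}$, with $v=0$. There are $e^{O(K)}$ such kernels, all of bounded gain.
- For every $a^\flat$ and every $v$ in the first net for its index $i$. The failure probability for each $i$ is at most $e^{O(K)-cn/(2h_i^2)}$.

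On this event, $a^\sharp*S'$ has norm at most $2$ and at most $n/h_i'^2$ nonzero Fourier coefficients. It is therefore within $\eta$ of a point $v$ of the first net. Consequently, for all $a\in\mathcal N$,
$$\langle p(S)e^{it\,a*S'}\rangle=E_p(a^\flat)\langle e^{itv}\rangle+O(\eta)=E_p(a^\flat)E_1(a^\sharp)+O(\eta).$$
The last product is deterministic and the left side is bounded. Taking expectations shows that the product equals $E_p(a)+O(\eta)+o(1)$. This proves (ii).

By (i) and (ii), $\langle\zeta_s(u)\rangle=\mathbb E\zeta_s((a*S)_0)+o_P(1)$. From (3) and $1-e^{-x}\ge x-x^2/2$,
$$0\le\mathbb E\zeta_s((a*S)_0)\le s^2/4+2\omega(s).\tag{13}$$
This proves (iii). ∎

### A.3 Proof of Proposition 2

Put $\rho=\max(\|a\|,\kappa)$, $b=a/\rho\in\mathcal A(T/\kappa)$ and $u=b*Z$. Let $\varpi$ be the modulus of continuity of $f''$, which is bounded. Taylor's formula gives
$$\langle f(cZ+\rho u)\rangle=\langle f(cZ)\rangle+\rho\langle f'(cZ)u\rangle+\tfrac{\rho^2}2\langle f''(cZ)u^2\rangle+O\big(\rho^2\langle u^2\varpi(\rho|u|)\rangle\big).$$
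The remainder is $o_P(\rho^2)$, by Proposition 1(i) and (iii).

*The quadratic term.* Write $u^2=\zeta_s(u)+2(1-\cos su)/s^2$. The first part contributes $O(s^2+\omega(s))+o_P(1)$.

The second part is bounded for fixed $s$. By uniform continuity of $f''$, we may therefore replace $f''(cZ)$ by $f''(c'S)$, with $c'$ in a fixed finite grid, at an arbitrarily small cost. Since $b_0=0$, the variables $S_0$ and $(b*S)_0$ are independent. By Proposition 1(ii) and (13), this part contributes
$$\|b\|^2\,\mathbb Ef''(cS_0)+O(s^2+\omega(s))+o_P(1).$$
Letting $s\to0$ gives $\langle f''(cZ)u^2\rangle=\|b\|^2\,\mathbb Ef''(cS_0)+o_P(1)$.

*The linear term.* Write
$$P^c=f'(cS)-\mathbb Ef'(cS_0)=\int_0^c\dot P^s\,ds,\qquad\dot P^s=Sf''(sS)-\mathbb E\,S_0f''(sS_0).$$
Each $\dot P^s$ is centered, with variance at most $\|f''\|_\infty^2$. Hence $\sup_{|c|\le T}|\langle P^c\rangle|=O_P(n^{-1/2})$. Since $\langle u\rangle=0$,
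$$\langle f'(cZ)u\rangle=\Theta_c(b)-\hat b(0)\langle S\rangle\langle P^c\rangle+\langle(f'(cZ)-f'(cS))u\rangle .$$
By (2) and Proposition 1(i), the last two terms are $O_P(n^{-1/2})$. This is $o_P(\rho)$, because $K\to\infty$.

Finally,
$$\Theta_c(a)-\Theta_{c'}(a)=\int_{c'}^c\langle\dot P^s\,(a*S)\rangle\,ds .$$
By Lemma 1(b), the supremum of the modulus of the integrand over unit $a\in\mathcal U$ with $a_0=0$ has expectation $O(\kappa)$, uniformly in $s$. Taking $c'=0$ and $c'=1$ proves the two claims about $\Theta_c$. ∎
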